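\documentclass{article}
\usepackage[a4paper, total={5.8in, 8.8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend, ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\sg}{\operatorname{sg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SignSGD}{\textsc{SignSGD}}
\newcommand{\Signum}{\textsc{Signum}}

\title{\textbf{\textsc{SignSGD}: What Can Be Learned with\\ Blind and Byzantine Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fault-tolerance theorems for \SignSGD{} with majority vote guarantee a small gradient, but they do not say what can still be learned. We answer this question. Consider $M$ workers, each drawing one $N$-bit sample per step, of which $B=\omega(\log N)$ are Byzantine. Up to constant factors in $B$, models of polynomial size trained by \SignSGD{} have exactly the power of efficient algorithms that receive statistical queries of tolerance $B/M$ and a sample with a corrupted fraction of order $B^2/(M\log N)$. The effect of the adversaries is therefore quadratic in their number, and there is a threshold at $\sqrt M$. With $M^{1/2-\varepsilon}$ Byzantine adversaries and polynomially many workers, every PAC learner can be simulated. With $\omega(\sqrt{M\log N})$ of them, exactly the statistical query learners remain, whatever the batch size and momentum. Any minority of adversaries that invert their gradient leaves the full PAC power. For parities, these results give an unconditional exponential separation between the two types of adversaries.
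\end{abstract}

\section{Introduction}

In centralized distributed learning, workers compute gradients on their own samples and a server combines them. \SignSGD{} with majority vote \cite{bernstein18} keeps only the signs of the gradients, which saves communication and limits the weight of each worker. Bernstein et al.~\cite{bernstein19} proved that it converges with blind adversaries. Akoun and Meyer~\cite{akoun} considered Byzantine adversaries and gave a bound of the same form. In the light of these bounds, the two types of adversaries look similar, and more workers always seem to help.

However, these bounds concern the norm of the gradient. A model that has learned nothing may well have a small gradient. One would like to know which \emph{learning problems} can be solved by majority vote when $B$ of the $M$ workers are adversaries. A natural guess is that the adversaries are worth $B$ corrupted samples out of $M$.

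In this article, we show that they are worth about $B^2/\log N$ corrupted samples, where $N$ is the size of a sample, while averages can still be measured up to $B/M$. This description is complete: we give polynomial-time simulations in both directions (\textbf{Theorem~\ref{thm:main}}). When $B^2/\log N$ exceeds $M$ by a large factor, no sample survives and only averages are left. We prove this collapse for every batch size and momentum (\textbf{Theorem~\ref{thm:collapse}}). Adversaries that invert their gradient cause no loss at all (\textbf{Theorem~\ref{thm:blind}}).

Our negative results hold for every model. Our positive results use models built for the purpose, as in earlier work on the power of gradient descent \cite{abbesandon,akmss}. They show that the negative results cannot be improved, and they make no claim about usual architectures.

\section{Previous work}

Following \cite{bernstein19}, Akoun and Meyer~\cite{akoun} list four desirable properties: fast convergence (\textbf{D1}), generalisation (\textbf{D2}), cheap communication (\textbf{D3}) and robustness to faults (\textbf{D4}). \textbf{Algorithm~\ref{alg}} satisfies \textbf{D3} by design. As in \cite{akoun}, we set $\sg(0)=0$.

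\medskip
\begin{algorithm}[H]
\KwIn{learning rate $\eta>0$, momentum $\beta\in[0,1)$, weight decay $\lambda\geq0$, batch size $n$, initial point $x$. All momenta $v_i$ start at $0$.}
\For{$t=1,\dots,K$}{
  \ForEach{worker $i$}{
    $\widetilde g_i\leftarrow$ average gradient at $x$ over $n$ fresh samples\;
    $v_i\leftarrow(1-\beta)\widetilde g_i+\beta v_i$, and send $\sg(v_i)$\;
  }
  $V_t\leftarrow$ sum of the $M$ messages (the \emph{tally})\;
  $x\leftarrow x-\eta(\sg(V_t)+\lambda x)$\;
}
\caption{\Signum{} with majority vote \cite{bernstein19}. The case $\beta=0$ is \SignSGD.}
\label{alg}
\end{algorithm}
\medskip

The compatibility of \textbf{D1} and \textbf{D4} is studied in \cite{bernstein19,akoun,mengoli}. Most recently, Paz et al.~\cite{paz} proved convergence with growing batches against any Byzantine minority, and showed that majority vote has the best robustness coefficient among deterministic binary rules. Our subject is the compatibility of \textbf{D2} and \textbf{D4}.

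\subsection{Assumptions}

There are $B$ adversaries, with $1\leq B<M/2$, and $H=M-B$ healthy workers. We fix a constant $\delta\in(0,1/2)$, on which our polynomials may depend.

\begin{assumption}[Data]
Samples $z\in\{0,1\}^N$ are drawn independently from an unknown distribution $D$. Each sample comes with a private string $\omega$ of fair bits, such as a dropout mask, and we write $\zeta=(z,\omega)$. A public string $r_t$ of fair bits is drawn at the start of iteration $t$.
\end{assumption}

\begin{assumption}[Model]
A model consists of a loss $\ell(x;\zeta,r)$, differentiable in $x\in\mathbb R^d$, an initial point, and a decoder which turns the last iterate into the output.
\end{assumption}

\begin{assumption}[Size]\label{ass:size}
The size $s$ bounds $N,M,n,K,d$, the lengths of all strings and numbers, and the time needed to compute a gradient or to decode. At the iterates, the coordinates of $\nabla\ell$ lie on a fixed-point grid with at most $2^s$ values. Averages and momenta are computed exactly.
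\end{assumption}

Choices with rational probabilities are made from fair bits, with an exponentially small error that we ignore.

\subsection{Blind and Byzantine adversaries}

We use the two notions of \cite{akoun}. In the first one, inversion applies to the whole vector.

\begin{definition}[Blind adversaries]\label{def:blind}
A blind adversary computes its message like a healthy worker. At each iteration, it sends either this vector or its opposite.
\end{definition}

\begin{definition}[Byzantine adversaries]\label{def:byz}
Byzantine adversaries send any vectors of $\{-1,0,1\}^d$. They may collude, they have unbounded computing power, and they know $D$ and everything that has been drawn so far, current samples included.
\end{definition}

\subsection{Learning models}

The next definition combines the statistical queries (SQ) of Kearns~\cite{kearns} with a form of the nasty noise of Bshouty et al.~\cite{nasty}.

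\begin{definition}[Noisy learners]\label{def:learner}
A noisy learner with tolerance $\tau$ and noise rate $\nu\geq0$ is a randomized algorithm with two sources of information.
\begin{enumerate}
\item At the start, $m$ samples are drawn from $D$. An adversary replaces at most $\nu m$ of them and hands the result to the learner, in any order.
\item The learner may then ask queries. A query is a circuit $\psi(z,\omega)$ with values in $[-1,1]$. The adversary answers with a number within $\tau$ of $\E\psi(\zeta)$.
\end{enumerate}
The adversary knows $D$, the samples and the coins tossed so far. The cost of the learner bounds $m$ and its running time. A PAC learner has $\nu=0$ and asks no query. An SQ learner has $m=0$, and its cost also bounds $1/\tau$.
\end{definition}

\begin{definition}[Simulation]
A procedure $\mathcal A$ simulates a procedure $\mathcal A'$ if, for every $D$ and every adversary against $\mathcal A$, there is an adversary against $\mathcal A'$ such that the two outputs are within $\delta$ in total variation.
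\end{definition}

In that case, any task that $\mathcal A'$ solves with probability $q$ against all adversaries is solved by $\mathcal A$ with probability at least $q-\delta$. The task may be classification, estimation or testing.

The closest work to ours has no adversarial workers. Abbe and Sandon~\cite{abbesandon} proved that SGD with one sample per step can simulate every PAC learner. Abbe et al.~\cite{akmss} considered batches of size $b$ with an error $\rho$ on each coordinate of the average gradient. They obtained the PAC power when $b\rho$ is below a small constant, and at most the SQ power when $b\rho^2$ is more than logarithmic. Their theorems do not determine the power between these two conditions. Our setting differs in its details, but it corresponds to $b=H$ and $\rho=B/H$. Thus one Byzantine adversary already violates their first condition, and \textbf{Theorem~\ref{thm:main}} describes the intermediate range.

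We borrow several ideas. Recovering a database from noisy sums by linear programming is due to Dinur and Nissim~\cite{dinur}. The logarithmic gain in \textbf{Lemma~\ref{lem:set}} is of the kind known for random $\pm1$ polytopes \cite{litvak}. Hashing combined with error-correcting codes is a usual way to recover items from a large domain, see for instance \cite{bassily}. Subsampling against an adversary who sees the data comes from Blanc et al.~\cite{blmt} and Blanc and Valiant~\cite{blancvaliant}. The Fourier argument for parities is that of \cite{kearns,blum}.

\section{Learning with Byzantine adversaries}

We first leave gradients aside and study the vote itself. Section~\ref{sec:impl} brings the results back to \SignSGD.

\begin{definition}[Tally and vote protocols]
A tally protocol has $K$ rounds. In round $t$, each healthy worker draws a fresh $\zeta$ and sends $\varphi_t(\zeta)\in\{-1,0,1\}^d$, and the sum $V_t$ of all $M$ messages is published. The function $\varphi_t$ is determined by the transcript $\Pi_t=(r_1,V_1,\dots,r_{t-1},V_{t-1},r_t)$. The output is a function of the final transcript. A vote protocol is a tally protocol that uses only the outcomes $\sg(V_t)$. The size bounds $N,M,K,d$, the lengths of the random strings and all running times.
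\end{definition}

\SignSGD{} with $n=1$ is a vote protocol. The next three lemmas show how much one round of voting can reveal about the healthy data $\zeta_1,\dots,\zeta_H$ of that round. They hold against all Byzantine adversaries. Several subroutines can run in the same round and on the same data, using disjoint coordinates and separate private bits for their random votes.

\begin{lemma}[Sums]\label{lem:sum}
Let $\psi_1,\dots,\psi_Q$ take values in $[-1,1]$. One round of voting on $Q\cdot\poly(M,\log(Q/\varepsilon))$ coordinates gives every sum $\sum_{i=1}^H\psi_l(\zeta_i)$ within $11B$, with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $X$ be a sum of $H$ independent Bernoulli variables. Its law is unimodal, and when $\E X$ is an integer it is both a mode \cite{darroch} and a median \cite{jogdeo}. We deduce that, for an integer $a\geq1$,
\begin{equation}\label{eq:median}
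\E X\geq a+1\quad\Longrightarrow\quad\Prob(X\geq a)\geq\frac12+\frac1{2H}.
\end{equation}
Indeed, by lowering the parameters we may assume $\E X=a+1\leq H$. Then $\Prob(X\leq a)\leq1/2$, and the probabilities of $0,\dots,a$ are non-decreasing. Hence $\Prob(X<a)\leq\frac12\cdot\frac a{a+1}$.

Fix one function $\psi$, condition on its $H$ healthy values and let $\Sigma$ be their sum. To each integer $\theta\in[-H,H]$ we assign $J$ coordinates. In each of them, worker $i$ casts an independent $\pm1$ vote of mean $(\psi(\zeta_i)-\theta/H)/2$. The number $X$ of healthy votes for $+1$ has mean $H/2+(\Sigma-\theta)/4$. If $X\geq a:=\lfloor M/2\rfloor+1$, the outcome is $+1$ whatever the adversaries send.

When $\theta\leq\Sigma-2B-8$, we have $\E X\geq a+1$. By \eqref{eq:median} and Hoeffding's inequality, more than half of the $J$ outcomes are then $+1$, except with probability $e^{-J/(2H^2)}$. Symmetrically, more than half are $-1$ when $\theta\geq\Sigma+2B+8$. We return the largest $\theta$ for which more than half of the outcomes are $+1$, or $-H$ if there is none. The error is at most $2B+9\leq11B$. A union bound with $J=\lceil2H^2\ln(Q(2H+1)/\varepsilon)\rceil$ ends the proof.
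\end{proof}

\begin{lemma}[Sets]\label{lem:set}
Let $1\leq k\leq B$ be an integer. Suppose that the healthy workers hold distinct elements of $\{1,\dots,U\}$, forming a set $W$. With probability at least $1-\varepsilon$, one round of voting gives a set $\widehat W$ with
\[
|\widehat W\,\triangle\,W|\leq10^4B^2/k .
\]
The number of coordinates and the running time are $\poly(2^k,U,M,\log(1/\varepsilon))$.
\end{lemma}

\begin{proof}
Using the public string, give each element $u$ an independent uniform colour $c(u)\in\{1,\dots,k\}$ and an independent uniform sign $\xi(u)$. For $v\in[-1,1]^U$, define the seminorm
\[
\Psi(v)=\sum_{l=1}^k\Big|\sum_{u:\,c(u)=l}\xi(u)v_u\Big|=\max_{e\in\{\pm1\}^k}\sum_u e_{c(u)}\xi(u)v_u\leq\|v\|_1 .
\]
Let $X$ be the inner sum for $l=1$, and let $\sigma^2=\E X^2=\|v\|_2^2/k$. Since $|v_u|\leq1$, we have $\E X^4\leq3\sigma^4+\sigma^2$. H\"older's inequality gives $\E|X|\geq\sigma^2/\sqrt{3\sigma^2+1}\geq\frac12\min(\sigma,\sigma^2)$, so that
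\begin{equation}\label{eq:psi}
\E\Psi(v)\geq\tfrac12\min\big(\sqrt k\,\|v\|_2,\ \|v\|_2^2\big).
\end{equation}

Take $J$ independent copies $\Psi_1,\dots,\Psi_J$. The grid of step $1/(2U)$ in $[-1,1]^U$ has $(4U+1)^U$ points, and every $v$ is within $1/4$ of it in $\ell_1$ norm. At a grid point, the average of the copies is below its mean by more than $1/2$ with probability at most $e^{-J/(2U^2)}$. Hence, for $J=\poly(U,\log(1/\varepsilon))$, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:uniform}
\max_{j\leq J}\Psi_j(v)\geq\E\Psi(v)-1\qquad\text{for all }v\in[-1,1]^U .
\end{equation}

Apply \textbf{Lemma~\ref{lem:sum}}, with failure probability $\varepsilon/2$, to the $2^kJ$ functions $\psi(u)=e_{c(u)}\xi(u)$ given by all copies and all $e$. By linear programming, find $y\in[0,1]^U$ such that every $\sum_u\psi(u)y_u$ is within $11B$ of the corresponding estimate. The indicator vector of $W$ is feasible. Therefore $v=y-\mathbf 1_W$ satisfies $\Psi_j(v)\leq22B$ for all $j$. By \eqref{eq:psi} and \eqref{eq:uniform},
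\[
\|v\|_2^2\leq\max\big(46B,\ (46B)^2/k\big)=(46B)^2/k .
\]
Let $\widehat W=\{u:y_u\geq1/2\}$. Each element of $\widehat W\triangle W$ contributes at least $1/4$ to $\|v\|_2^2$, and $4\cdot46^2\leq10^4$.
\end{proof}

We cannot take $U=2^N$. Recovering the samples one bit at a time would also fail, because the adversaries could damage different samples for different bits and gain a factor $N$. A code prevents this.

\begin{lemma}[Samples]\label{lem:sample}
Let $1\leq k\leq B$. With probability at least $1-\varepsilon$, one round of voting gives a list of $H$ strings which, after reordering, differs from $z_1,\dots,z_H$ in at most $4\cdot10^4B^2/k$ places. The number of coordinates and the running time are $\poly(2^k,N,M,1/\varepsilon)$.
\end{lemma}

\begin{proof}
Worker $i$ draws a private tag $a_i$ among $\lceil H^2/\varepsilon\rceil$ values. The healthy tags are distinct except with probability $\varepsilon/2$. Choose a prime $q\in[2N,4N]$, and let $P_z$ be the polynomial over $\mathbb F_q$ whose $N$ coefficients are the bits of $z$. By Reed--Solomon decoding, $z$ can be found in polynomial time from the $q$ values of $P_z$ if at most $q/4$ of them are wrong.

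For each $p\in\mathbb F_q$, apply \textbf{Lemma~\ref{lem:set}} to $W_p=\{(a_i,P_{z_i}(p)):i\leq H\}$, with failure probability $\varepsilon/(2q)$. Put $\Delta=10^4B^2/k$. Say that a tag is damaged at $p$ if it occurs in a pair of $\widehat W_p\triangle W_p$, and that it is bad if it is damaged at more than $q/4$ points. At most $\Delta$ tags are damaged at each point, so there are at most $4\Delta$ bad tags.

Keep the tags that occur in $\widehat W_p$ for more than $q/2$ points $p$. For each of them, decode the values that accompany it, making an arbitrary choice where there is no unique value or where decoding fails. A tag which is not bad is kept if and only if it is some $a_i$, and it is then decoded to $z_i$. Thus the list contains at least $H-4\Delta$ of the healthy samples and at most $4\Delta$ other entries. After padding or truncating it to length $H$, at least $H-4\Delta$ entries are healthy samples.
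\end{proof}

We can now state the main result. Part (a) says that the loss in \textbf{Lemma~\ref{lem:sample}} is unavoidable, even for a server that uses the whole tally.

\begin{theorem}[Power of the vote with Byzantine adversaries]\label{thm:main}
Let the $B$ adversaries be Byzantine.
\begin{enumerate}
\item[(a)] Consider a tally protocol of size $s$ with $K$ rounds and $d$ coordinates, and let $\Lambda=\ln(6Kd/\delta)$. If $B\geq11\Lambda$, it is simulated by a noisy learner of cost $\poly(s)$ with
\[
\tau=\frac B{8H},\qquad\nu=\frac{B^2}{64H\Lambda}.
\]
\item[(b)] Let $1\leq k\leq B$ be an integer. Every noisy learner of cost $s$ with
\[
\tau\geq\frac{12B}H,\qquad\nu\geq\frac{10^5}\delta\cdot\frac{B^2}{Hk}
\]
is simulated by a vote protocol of size $\poly(2^k,s,N,M)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Corrupting $\nu H$ samples may shift a sum by $2\nu H$, which can be much larger than $B$. The learner will measure this bias with a query and subtract it. What remains is a fluctuation of order $\sqrt{\nu H\Lambda}$, which $B$ adversaries could have produced.

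\smallskip\noindent\emph{The learner.} Let $T=\poly(s)$ be such that there are at most $2^T$ transcripts at each round. Take for $m$ a multiple of $H$ with
\[
m\geq128H^2(T+\Lambda)\qquad\text{and}\qquad m\geq5HTK^2/\delta^2 .
\]
Let $z_1,\dots,z_m$ be the clean sample and $z'_1,\dots,z'_m$ the corrupted one. Our learner treats the points symmetrically, so we may assume that they have not been reordered. It draws private strings $\omega_i$ and forms $\zeta'_i=(z'_i,\omega_i)$. The pairs $\zeta_i=(z_i,\omega_i)$, which it does not see, are independent with a common law $P$.

In round $t$, the learner draws $r_t$, which determines $\varphi_t$. For each coordinate $\varphi$ of $\varphi_t$, it asks the query $\varphi$ and receives an answer $A_\varphi$. It then draws a uniform tuple $I_t$ of $H$ distinct indices. It defines the corresponding coordinate of $V_t$ as the integer of $[-M,M]$ closest to
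\begin{equation}\label{eq:tally}
\sum_{i\in I_t}\varphi(\zeta'_i)-\frac Hm\sum_{i=1}^m\varphi(\zeta'_i)+HA_\varphi .
\end{equation}
After $K$ rounds, it applies the output function of the protocol. We regard $Z_t=(\zeta_i)_{i\in I_t}$ as the healthy data of round $t$, and $h_t=\sum_{i\in I_t}\varphi_t(\zeta_i)$ as the healthy sum.

\smallskip\noindent\emph{The tally is within reach of the adversaries.} Let $X_i=\varphi(\zeta'_i)-\varphi(\zeta_i)$. The difference between \eqref{eq:tally} and the corresponding coordinate of $h_t$ is
\[
\Big(\sum_{i\in I_t}X_i-\frac Hm\sum_{i=1}^mX_i\Big)+H\Big(A_\varphi-\frac1m\sum_{i=1}^m\varphi(\zeta_i)\Big).
\]
Condition on everything drawn before $I_t$. We have $|X_i|\leq2$, and at most $\nu m$ of the $X_i$ are non-zero. Bernstein's inequality remains valid without replacement \cite[Theorem 4]{hoeffding}. So the first term exceeds $B/2$ in absolute value with probability at most
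\[
2\exp\Big(-\frac{B^2}{32\nu H+16B/3}\Big)\leq2e^{-\Lambda}.
\]
For the second term, there are at most $2^Td$ possible functions $\varphi$ in round $t$. By Hoeffding's inequality, all their averages over $\zeta_1,\dots,\zeta_m$ are within $B/(8H)$ of their means, except with probability $2^{T+1}d\,e^{-mB^2/(128H^2)}\leq2de^{-\Lambda}$. The second term is then at most $B/4$ in absolute value. Clipping does not increase the distance to $h_t$, and rounding adds at most $1/2\leq B/4$. Hence
\begin{equation}\label{eq:reach}
\Prob\big(\|V_t-h_t\|_\infty>B\big)\leq4de^{-\Lambda}=\frac{2\delta}{3K}.
\end{equation}

\smallskip\noindent\emph{The healthy data are almost fresh.} Let $Q$ be the law of $(\zeta_1,\dots,\zeta_m)$ given $\Pi_t$. The mean of $\mathrm{KL}(Q\,\|\,P^m)$ is a mutual information with $\Pi_t$, so it is at most $T$. Split the indices uniformly at random into $m/H$ tuples of length $H$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals on these tuples. Each tuple is distributed like $I_t$, and $I_t$ is independent of the data and of $\Pi_t$. By convexity, the law of $Z_t$ given $\Pi_t$ has mean relative entropy at most $HT/m$ with respect to $P^H$. Pinsker's inequality gives
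\begin{equation}\label{eq:fresh}
\mathrm{TV}\big(\mathrm{law}(\Pi_t,Z_t),\ \mathrm{law}(\Pi_t)\otimes P^H\big)\leq\sqrt{\frac{HT}{2m}}\leq\frac\delta{3K}.
\end{equation}

\smallskip\noindent\emph{The Byzantine strategy.} Fix $D$ and the adversary of the learner. Let $\kappa_t$ be the conditional law of $V_t$ given $(\Pi_t,Z_t)$ in the run of the learner, defined arbitrarily on null events. In round $t$ of the real protocol, the adversaries see the transcript and the healthy data, and they draw a target $V$ from $\kappa_t$. If $V$ is within $B$ of the healthy sum in every coordinate, they make the tally equal to $V$. Otherwise they send anything.

In one round, the total variation distance between the real and the simulated transcripts grows by at most the sum of \eqref{eq:fresh} and \eqref{eq:reach}. The first accounts for the law of the healthy data, and the second for the target being out of reach. The public strings are fresh in both runs. After $K$ rounds, the distance is at most $\delta$.
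\end{proof}

\begin{proof}[Proof of (b)]
The protocol applies \textbf{Lemma~\ref{lem:sample}} in $\lceil m/H\rceil$ rounds, with total failure probability $\delta/4$. Match each list with the healthy samples of its round so as to minimize the number of differences. Outside the failure event, at most a fraction $\nu_0=4\cdot10^4B^2/(Hk)$ of the entries differ from their partners. With a new public string, the protocol selects $m$ distinct entries uniformly and gives them to the learner. Their partners form a uniform selection among the healthy samples, independent of the values, so they are $m$ independent samples from $D$. By Markov's inequality, the further probability that more than $\nu m$ selected entries differ from their partners is at most $\nu_0/\nu\leq\delta/2$.

The protocol then runs the learner. The coins needed before a query, or before the output, are taken from a new public string. To answer a query, it applies \textbf{Lemma~\ref{lem:sum}} in $O(H\log(s/\delta))$ rounds, averages the estimates and divides by $H$. The result is within $11B/H$ of the average over all healthy data of these rounds. By Hoeffding's inequality, this average is within $B/H$ of the true mean. We choose the constants so that all answers are within $12B/H$, except with probability $\delta/4$.

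This defines an adversary for the learner. Given the $m$ clean samples, it draws the rest of the first phase from its conditional law, and it then continues the protocol internally. Whenever one of the above failures would break the rules of \textbf{Definition~\ref{def:learner}}, it supplies the clean sample or the exact mean instead. This happens with probability at most $\delta$.
\end{proof}

\begin{remark}\label{rem:match}
For sizes polynomial in $N$ and $B=\omega(\log N)$, the two parts match. Part (a) gives a learner with noise rate $cB^2/(M\log N)$ for some constant $c>0$. Part (b), with $k=O(\log N)$, accepts this noise rate for every $c>0$. The tolerances differ by a constant factor.
\end{remark}

\begin{remark}
Zero votes play no role. The votes in \textbf{Lemma~\ref{lem:sum}} are $\pm1$. If all messages must be $\pm1$, we round \eqref{eq:tally} to an integer with the parity of $M$, which adds at most $1\leq B/4$.
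\end{remark}

\section{Implementation}\label{sec:impl}

We now implement vote protocols by differentiable models, in the spirit of \cite{abbesandon,akmss}. One precaution is needed. A parameter whose gradient is zero is controlled by the adversaries, so the parameters that store the past must keep receiving unanimous votes.

\begin{lemma}\label{lem:model}
Every vote protocol of size $s$ is executed exactly by \SignSGD, with $n=\eta=1$ and $\lambda=0$, on a model of size $\poly(s)$. This holds for both types of adversaries. The loss and its first two derivatives are bounded by $\poly(s)$. The same is true for any batch size $n\leq s$ if $\varphi_t$ takes fixed-point values in $[-2,2]^d$ and each worker sends the sign of its average over a batch.
\end{lemma}

\begin{proof}
Add coordinates to round $t$ in which the workers vote the bits of $r_t$ as signs. The healthy workers are a majority, so the outcomes $o_t=\sg(V_t)$ now record the public strings too.

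The parameters consist of a clock and of one block $y_t$ per round, all starting at $0$. Consider an integer point $a$ whose clock is $t-1$, with $1\leq t\leq K$. Read past outcomes from it by $o_j=(t-2)\mathbf 1-y_j$ for $j<t$. If they lie in $\{-1,0,1\}$, they determine $\varphi_t$ together with $r$. Let $G(a;\zeta,r)$ be equal to $\varphi_t(\zeta)$ on block $t$ and to $-1$ on all other coordinates. At every other integer point, let $G=0$. Define
\[
\ell(x;\zeta,r)=\langle G(a;\zeta,r),x-a\rangle\,\big(1-4\|x-a\|_2^2\big)_+^3 ,
\]
where $a$ is an integer point nearest to $x$. This function is $C^2$, it satisfies the stated bounds, and its gradient at $a$ is $G(a;\zeta,r)$.

The iterates stay at integer points. At iteration $t$, block $t$ moves by $-o_t$. Every other coordinate receives unanimous healthy votes and moves by $+1$. By induction, the past outcomes are read correctly. The decoder reads all outcomes from the last iterate in the same way.
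\end{proof}

In particular, these models satisfy the lower bound, smoothness and variance assumptions of \cite{bernstein19,akoun}.

\begin{remark}
For labelled samples $z=(u,y)$ with $y=\pm1$, the same gradients come from a square loss. Take the two outputs $p_\pm(x;u)=\pm\big(1+\frac12\ell(x;(u,\mp1),\omega,r)\big)$. At integer points, the gradient of $\frac12(p_+-y)^2+\frac12(p_--y)^2$ is $G$.
\end{remark}

Our first application concerns blind adversaries.

\begin{theorem}[Blind adversaries]\label{thm:blind}
With any $B<M/2$ blind adversaries, every PAC learner of cost $s$ is simulated by \SignSGD{} with $n=1$ on a model of size $\poly(s,N,M)$.
\end{theorem}

\begin{proof}
Each worker draws a private tag among $R=\lceil M^2/\varepsilon\rceil$ values. All $M$ tags are distinct except with probability $\varepsilon/2$. Each tag owns $N+1$ positions, and each position is repeated on $J$ coordinates. A worker votes the word $(1,(-1)^{z_1},\dots,(-1)^{z_N})$ on the positions of its tag, where $z_1,\dots,z_N$ are here the bits of its sample. It votes independent fair signs everywhere else.

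Fix the samples, the distinct tags and the set of workers that invert their message. At a position of an unused tag, the $J$ outcomes are independent with mean $0$. At a position of a used tag, they are independent and their mean is the bit sent by the owner, multiplied by $\Prob(S\in\{0,1\})\geq1/M$. Here $S$ is a sum of $M-1$ fair signs. Take $J=O(M^2(M+\log(RN/\varepsilon)))$. By Hoeffding's inequality, except with probability $\varepsilon/2$, every average outcome is within $1/(3M)$ of its mean, simultaneously for all $2^M$ sets of inverting workers.

The server can therefore recognize the used tags and read each word up to a global sign. The first bit removes this sign. Listed by increasing tag, the words give $M$ independent samples from $D$. We repeat this for $\lceil m/M\rceil$ rounds with $\varepsilon=\delta/s$, run the learner with coins from a last public string, and apply \textbf{Lemma~\ref{lem:model}}.
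\end{proof}

We then design a Byzantine strategy against \Signum{} with any batch size. The analysis in \cite{akoun} lets the adversaries oppose the true sign. Our adversaries vote \emph{for} the expected outcome, so that the result no longer depends on the samples.

A vote now depends on up to $nK$ samples, and queries about several samples can be much stronger than ordinary ones \cite{feldman}. We avoid this difficulty because a vote is the sign of a sum. The Kolmogorov distance between two laws on $\mathbb R$ is the largest difference between the masses they give to a half-line. It does not increase under scaling, nor when the same independent variable is added to both. We replace the terms of a sum one at a time. If $Y$ and $Y'$ are the same linear combination of at most $nK$ independent variables, and corresponding variables are within Kolmogorov distance $\varepsilon$, we obtain
\begin{equation}\label{eq:kolmo}
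|\E\sg(Y)-\E\sg(Y')|\leq2nK\varepsilon .
\end{equation}

\begin{theorem}[Collapse to statistical queries]\label{thm:collapse}
Let the $B$ adversaries be Byzantine.
\begin{enumerate}
\item[(a)] If $B^2\geq8H\ln(6Kd/\delta)$, then \textbf{Algorithm~\ref{alg}}, with any parameters and on any model of size $s$, is simulated by an SQ learner of cost $\poly(s)$. The adversaries used in the simulation never look at a healthy sample or message.
\item[(b)] For any $B<M/2$, every SQ learner of cost $s$ is simulated by \SignSGD{} with a suitable batch size, on a model of size $\poly(s,N,M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $J=\lceil32nKH/B\rceil$ and $\tau=1/J$. We first show that the law of a gradient coordinate $g(\zeta)$ can be learned from $sJ$ queries. For $i=1,\dots,J$, run a binary search on the grid with the queries $\mathbf 1\{g\leq y\}$, comparing each answer with $i\tau$. Use the answer $0$ below the grid and the answer $1$ at its top. The search ends at a grid point $y_i$ with
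\[
\Prob(g\leq y_i)\geq(i-1)\tau,\qquad\Prob(g<y_i)\leq(i+1)\tau .
\]
For every $y$, the number of indices with $y_i\leq y$ is thus between $J\,\Prob(g\leq y)-2$ and $J\,\Prob(g\leq y)+1$. The uniform law on $y_1,\dots,y_J$ is within Kolmogorov distance $2\tau$ of the law of $g$.

The learner builds a trajectory as follows. At iteration $t$, it draws $r_t$ and learns the laws of the $d$ gradient coordinates at its current point. Along this trajectory, coordinate $j$ of the momentum of a healthy worker would be a linear combination $Y_{t,j}$ of at most $nK$ independent variables, whose laws have been learned. Let $\mu_{t,j}=\E\sg(Y_{t,j})$. By \eqref{eq:kolmo}, using the learned laws changes this mean by at most $4nK\tau\leq B/(8H)$. By sampling from the learned laws, the learner computes estimates with
\begin{equation}\label{eq:mu}
|\widehat\mu_{t,j}-\mu_{t,j}|\leq\frac B{4H}\qquad\text{for all }t,j,
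\end{equation}
except with probability $\delta/2$. It takes the outcome $o_{t,j}=+1$ if $\widehat\mu_{t,j}\geq0$ and $o_{t,j}=-1$ otherwise, and it updates $x$. It decodes the last iterate.

The adversaries run this learner and its query adversary internally, with the real public strings. They all send $o_t$. The resulting trajectory is independent of the healthy data. Let $h_{t,j}$ be the sum of the votes that the healthy workers would send along it. Given the trajectory, this is a sum of $H$ independent variables of mean $\mu_{t,j}$. By Hoeffding's inequality,
\begin{equation}\label{eq:conc}
\Prob\big(|h_{t,j}-H\mu_{t,j}|>B/2\text{ for some }t,j\big)\leq2Kd\,e^{-B^2/(8H)} ,
\end{equation}
which is at most $\delta/3$. Outside this event, \eqref{eq:mu} gives $o_{t,j}h_{t,j}\geq-3B/4$, and so $\sg(h_{t,j}+Bo_{t,j})=o_{t,j}$. By induction on $t$, the real trajectory is then that of the learner.

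(b) For a query $\psi$, use one coordinate $\psi(\zeta)-\theta$ for each $\theta$ in a dyadic grid of $[-1,1]$ with step between $\tau/8$ and $\tau/4$. Take $n=O(\tau^{-2}\log(Ms/\delta))$. With probability at least $1-\delta$, for all queries, every healthy batch average of $\psi$ is within $\tau/4$ of $\E\psi$. The outcome is then $+1$ for $\theta<\E\psi-\tau/4$ and $-1$ for $\theta>\E\psi+\tau/4$. The largest $\theta$ with outcome $+1$, or $-1$ if there is none, is a valid answer. Coins are handled as in \textbf{Theorem~\ref{thm:main}}(b), and \textbf{Lemma~\ref{lem:model}} gives the model.
\end{proof}

\begin{remark}
The adversaries of part (a) are blind in the everyday sense, although they do not follow \textbf{Definition~\ref{def:blind}}. Inverting the gradient is thus far from being the strongest strategy for a worker who cannot see the others.
\end{remark}

\section{Consequences for learning}

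We first gather the regimes. Here, efficient means of size or cost polynomial in $N$, and success probabilities are compared up to $\delta$.

\begin{corollary}[Threshold at $\sqrt M$]\label{cor:phases}
Let $M\geq N$ be polynomial in $N$, with $N$ large. The tasks solved efficiently by \textbf{Algorithm~\ref{alg}} are exactly those solved by the following efficient learners.
\begin{enumerate}
\item[(i)] With any minority of blind adversaries: PAC learners.
\item[(ii)] With $B\leq M^\gamma$ Byzantine adversaries, for a fixed $\gamma<1/2$: PAC learners.
\item[(iii)] With $B=\Theta(\sqrt{M\log N})$ Byzantine adversaries, $n=1$ and $\beta=0$: noisy learners with an inverse polynomial tolerance and a positive constant noise rate.
\item[(iv)] With a minority of $B=\omega(\sqrt{M\log N})$ Byzantine adversaries: SQ learners.
\end{enumerate}
In (ii) and (iii), $M$ is a large enough polynomial, which may depend on the task.
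\end{corollary}

\begin{proof}
A PAC learner can run \textbf{Algorithm~\ref{alg}} with all workers behaving correctly. This gives one inclusion in (i) and (ii). The other one in (i) is \textbf{Theorem~\ref{thm:blind}}. In (ii), we have $10^5B^2/(\delta H)<1/m$ when $M$ is large enough. This noise rate allows no corruption, so \textbf{Theorem~\ref{thm:main}}(b) with $k=1$ and \textbf{Lemma~\ref{lem:model}} apply to every PAC learner. Case (iii) follows from \textbf{Remark~\ref{rem:match}} and \textbf{Lemma~\ref{lem:model}}, since $12B/H$ can be made smaller than any given inverse polynomial. Case (iv) is \textbf{Theorem~\ref{thm:collapse}}.
\end{proof}

We finish with a task on which the effect can be measured without any bound on computation. For $S\subseteq\{1,\dots,N\}$, let $D_S$ be the law of $(u,\chi_S(u))$, where $u$ is uniform in $\{0,1\}^N$ and $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$. The task is to find $S$. We count the total number $Kd$ of votes.

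\begin{theorem}[Parities]\label{thm:parity}
\textbf{Assumption~\ref{ass:size}} is not required in (b) and (c).
\begin{enumerate}
\item[(a)] With any minority of blind adversaries, \SignSGD{} finds $S$ with probability at least $2/3$ on a model of size $\poly(N,M)$.
\item[(b)] For every model and all parameters of \textbf{Algorithm~\ref{alg}}, there is a Byzantine strategy, which does not depend on $S$, such that a uniform $S$ is found with probability at most
\[
Kd\Big(2e^{-B^2/(8M)}+(16nKM)^3\,2^{-N}\Big).
\]
\item[(c)] There is a constant $c>0$ such that, with $B\leq cM$ Byzantine adversaries, \SignSGD{} with $n=1$ finds $S$ with probability at least $2/3$ on a model with
\[
Kd\leq\poly(N,M)\cdot2^{O(\min(N,\,B^2/M))}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\delta=1/10$.

(a) Apply \textbf{Theorem~\ref{thm:blind}} to Gaussian elimination.

(b) Let $D_*$ be the law of $(u,y)$ where $y$ is an independent fair sign. Build a trajectory as in the proof of \textbf{Theorem~\ref{thm:collapse}}(a), taking for $\widehat\mu_{t,j}$ the exact mean vote under $D_*$. The adversaries send its outcomes. This trajectory depends only on the public strings, which we now fix.

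For a function $\psi(u,y)$ with values in $[0,1]$, the difference $\E_{D_S}\psi-\E_{D_*}\psi$ is the Fourier coefficient at $S$ of $(\psi(\cdot,1)-\psi(\cdot,-1))/2$. Let $J=16nKM$. By Parseval's identity, this difference exceeds $1/J$ in absolute value for at most $J^2/4$ sets $S$. The same holds if $\psi$ also depends on $\omega$, by averaging over $\omega$.

For each of the $Kd$ gradient coordinates $g$ along the trajectory, let $q_1,\dots,q_{J-1}$ be quantiles of orders $1/J,\dots,(J-1)/J$ under $D_*$. Consider the events $\{g\leq q_i\}$ and $\{g<q_i\}$. For all sets $S$ except at most $KdJ^3/2$, each of these events has the same probability under $D_S$ and $D_*$ up to $1/J$. By monotonicity of distribution functions, the two laws of each $g$ are then within Kolmogorov distance $2/J$. By \eqref{eq:kolmo}, the mean votes differ by at most $4nK/J\leq B/(4H)$, which is \eqref{eq:mu}.

For such a set $S$, the real run follows our trajectory except on the event of \eqref{eq:conc}. The output of this trajectory is correct for at most one $S$. The probability of success is therefore at most $2Kd\,e^{-B^2/(8H)}+(1+KdJ^3/2)2^{-N}$, which implies the claim.

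(c) Take $m=O(N)$ samples. With probability at least $0.99$, every wrong parity disagrees with at least $0.4m$ clean labels. The parity with the best agreement is then correct even with noise rate $1/10$. Use the protocol of \textbf{Theorem~\ref{thm:main}}(b) with $k=\lceil10^7B^2/H\rceil$, which is at most $B$ if $c$ is small. This learner asks no query, and its exhaustive search takes place in the decoder. Hence $Kd\leq\poly(2^k,N,M)$. Alternatively, ask the $2^N$ queries $y\chi_{S'}(u)$. Their mean is $1$ for $S'=S$ and $0$ otherwise, and $12B/H<1/2$ if $c$ is small. This gives $Kd\leq2^{O(N)}\poly(M)$.
\end{proof}

\begin{remark}
For $B\leq cM$, the number of votes needed to learn parities is therefore $2^{\Theta(\min(N,\,B^2/M))}$, up to factors polynomial in $N$, $M$ and $n$. For a fixed proportion $\alpha=B/M$, the exponent is $\min(N,\alpha^2M)$, so adding workers makes learning exponentially harder. It is observed in \cite{akoun} that the vote becomes more predictable as $M$ grows with $\alpha$ fixed. Our attack exploits this same concentration.
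\end{remark}

\section{Conclusion}

We have determined what majority vote can learn in the presence of adversaries. Inverting adversaries leave the full PAC power. With one sample per step, $B$ Byzantine adversaries act like $B^2/\log N$ corrupted samples per round, together with an error $B/M$ on averages. Beyond $\sqrt{M\log N}$ adversaries, only statistical queries remain, and neither large batches nor momentum change this. These statements do not contradict the convergence bounds of \cite{bernstein19,akoun,mengoli,paz}, which promise a small gradient only.

\textbf{Theorem~\ref{thm:main}}(a) applies to every server that sees only the sum of the votes, as under secure aggregation \cite{bonawitz}. It does not apply to a server that reads the individual messages. Two cases remain open: the exact power of the vote when $B=O(\log N)$, and the exact noise rate below the threshold when $n>1$ or $\beta>0$.

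\begin{thebibliography}{99}
\small

\bibitem{akoun}
Jason Akoun and S\'ebastien Meyer. \textit{SignSGD: Fault-Tolerance to Blind and Byzantine Adversaries}. 2022. arXiv:2202.02085.

\bibitem{bernstein18}
Jeremy Bernstein, Yu-Xiang Wang, Kamyar Azizzadenesheli and Anima Anandkumar. \textit{signSGD: Compressed Optimisation for Non-Convex Problems}. ICML 2018.

\bibitem{bernstein19}
Jeremy Bernstein, Jiawei Zhao, Kamyar Azizzadenesheli and Anima Anandkumar. \textit{signSGD with Majority Vote is Communication Efficient and Fault Tolerant}. ICLR 2019.

\bibitem{mengoli}
Emanuele Mengoli, Luzius Moll, Virgilio Strozzi and El Mahdi El Mhamdi. \textit{On the Byzantine Fault Tolerance of signSGD with Majority Vote}. 2025. arXiv:2502.19170.

\bibitem{paz}
Hallison Paz, Arthur Danjou and El Mahdi El Mhamdi. \textit{Robust Binary-Compressed Communication in Distributed Learning and the Optimality of SignSGD}. 2026. arXiv:2612.02170.

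\bibitem{abbesandon}
Emmanuel Abbe and Colin Sandon. \textit{On the Universality of Deep Learning}. NeurIPS 2020.

\bibitem{akmss}
Emmanuel Abbe, Pritish Kamath, Eran Malach, Colin Sandon and Nathan Srebro. \textit{On the Power of Differentiable Learning versus PAC and SQ Learning}. NeurIPS 2021.

\bibitem{kearns}
Michael Kearns. \textit{Efficient Noise-Tolerant Learning from Statistical Queries}. 1998. Journal of the ACM, vol. 45.

\bibitem{nasty}
Nader Bshouty, Nadav Eiron and Eyal Kushilevitz. \textit{PAC Learning with Nasty Noise}. 2002. Theoretical Computer Science, vol. 288.

\bibitem{dinur}
Irit Dinur and Kobbi Nissim. \textit{Revealing Information while Preserving Privacy}. PODS 2003.

\bibitem{litvak}
Alexander Litvak, Alain Pajor, Mark Rudelson and Nicole Tomczak-Jaegermann. \textit{Smallest Singular Value of Random Matrices and Geometry of Random Polytopes}. 2005. Advances in Mathematics, vol. 195.

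\bibitem{bassily}
Raef Bassily and Adam Smith. \textit{Local, Private, Efficient Protocols for Succinct Histograms}. STOC 2015.

\bibitem{blmt}
Guy Blanc, Jane Lange, Ali Malik and Li-Yang Tan. \textit{On the Power of Adaptivity in Statistical Adversaries}. COLT 2022.

\bibitem{blancvaliant}
Guy Blanc and Gregory Valiant. \textit{Adaptive and Oblivious Statistical Adversaries Are Equivalent}. STOC 2025.

\bibitem{blum}
Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour and Steven Rudich. \textit{Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis}. STOC 1994.

\bibitem{darroch}
J. N. Darroch. \textit{On the Distribution of the Number of Successes in Independent Trials}. 1964. Annals of Mathematical Statistics, vol. 35.

\bibitem{jogdeo}
Kumar Jogdeo and S. M. Samuels. \textit{Monotone Convergence of Binomial Probabilities and a Generalization of Ramanujan's Equation}. 1968. Annals of Mathematical Statistics, vol. 39.

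\bibitem{hoeffding}
Wassily Hoeffding. \textit{Probability Inequalities for Sums of Bounded Random Variables}. 1963. Journal of the American Statistical Association, vol. 58.

\bibitem{feldman}
Vitaly Feldman and Badih Ghazi. \textit{On the Power of Learning from $k$-Wise Queries}. ITCS 2017.

\bibitem{bonawitz}
Keith Bonawitz et al. \textit{Practical Secure Aggregation for Privacy-Preserving Machine Learning}. CCS 2017.

\end{thebibliography}
\end{document}
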